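# Static search with small tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** An unknown $k$-element subset of an $n$-element set is sought by tests fixed in advance, each of size at most $m$. A test reports the number of unknown elements in it, truncated at $h$. The cases $h=\infty$ and $h=1$ are the two random search problems of Sebő, and the size restriction is that of Rényi and Katona. Let the error probability $0<\varepsilon<1$ be fixed, and let $m\to\infty$, $km=o(n)$ and $k\le n^{1-\delta}$. We prove that the shortest strategy has length asymptotic to $(1-\varepsilon)^{1/k}\lceil\rho\rceil n/m$, where $\rho$ is the maximum of three explicit terms, unless $m$ is within a bounded factor of a jump of $\lceil\rho\rceil$. At jumps caused by the second term alone, we also find the exact transition and its dependence on $\varepsilon$.

## 1. Introduction

Let $T$ be drawn uniformly from the $k$-element subsets of $H_n=\{1,\dots,n\}$. A *static strategy* of length $N$ is a sequence $F_1,\dots,F_N$ of subsets of $H_n$, called tests, all chosen before any answer is known. Fix $h\in\{1,2,\dots,\infty\}$. The test $F$ answers
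$$\min(h,|F\cap T|),$$
and the sequence of answers is the *result*. The set $T$ is *determined* if no other $k$-set has the same result. The error probability is the probability that $T$ is not determined.

Sebő (1985) estimated the shortest length for fixed $k$ when $h=\infty$ (coin weighing) and $h=1$ (group testing). His bounds have order $\log n$ and do not depend on the permitted error. His tests contain a positive proportion of $H_n$. He ends by pointing to other families of tests, and to the problem of Rényi and Katona, where $k=1$, no error is allowed and the test size is bounded. We determine what becomes of both of his theorems under such a bound.

Let $N_h(n,k,m,\varepsilon)$ be the least length of a strategy with tests of size at most $m$ and error probability at most $\varepsilon$. Throughout, $h$, $0<\varepsilon<1$ and $\delta>0$ are fixed, $n\to\infty$, and
$$m\to\infty,\qquad q:=\frac{km}{n}\to0,\qquad 1\le k\le n^{1-\delta}.\tag{1}$$
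Put
$$A_r=mq^{r-1}=\frac nk\,q^r,\qquad B_r=kq^{hr},\qquad C_r=km\,q^{2h(r-1)},$$
with $B_r=C_r=0$ if $h=\infty$, and let $D_r=\max(A_r,B_r,C_r)$. The real solution of $D_\rho=1$ is
$$\rho=\max\left\{1+\frac{\log m}{\log(1/q)},\ \ \frac{\log k}{h\log(1/q)},\ \ 1+\frac{\log (km)}{2h\log(1/q)}\right\}.$$

**Theorem 1.** *Assume (1). If $|\rho-r|\log(1/q)\to\infty$ for every fixed integer $r$, then*
$$N_h(n,k,m,\varepsilon)=(1+o(1))\,(1-\varepsilon)^{1/k}\,\lceil\rho\rceil\,\frac nm .$$
*If instead $(\rho-r)\log(1/q)$ is bounded for some fixed integer $r$, the formula holds with $\lceil\rho\rceil$ replaced by a quantity between $r$ and $r+1$.*

For fixed $k$, the leading constant thus depends on $\varepsilon$. For $k\le m$, the number $\rho$ does not depend on $h$, so away from the jumps weighing is asymptotically no better than group testing. With unrestricted tests it saves a factor of order $\log k$.

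The case $k=1$, $\varepsilon=0$ goes back to Katona (1966) and Wegener (1979). Benevides et al. (2015) treat $h=1$, $\varepsilon=0$ with $k$ and $m$ fixed. The closest earlier work concerns $h=1$ and small error. Write $k=n^\theta$, $m=n^\mu$ and $a=1-\theta-\mu>0$, so that
$$\rho=\max\left\{1+\frac\mu a,\ \frac\theta a,\ 1+\frac{\theta+\mu}{2a}\right\}.$$
Gandikota et al. (2019) placed the coefficient of $n/m$ essentially between $1+\mu/a$ and $\lceil 1/a\rceil$. Gebhard et al. (2022) determined it for bounded $m$. For growing $m$, Tan, Tan and Scarlett (2023) improved both bounds but left a gap. Their upper bound is essentially $\lceil\max(\theta/a,\,2+\mu/a)\rceil$. Theorem 1 closes the gap whenever $\mu>0$ and $\rho$ is not an integer. At $\theta=\mu=0.3$, for example, it gives $2$, while both upper bounds just quoted give $3$.

The three terms correspond to three ways of failing when many elements lie in at most $r$ tests.

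- If $A_r$ is large, there are too few possible results.
- If $B_r$ is large, all tests of some element of $T$ are saturated by other elements.
- If $C_r$ is large, some test contains an element of $T$ and an element outside $T$ whose other tests are all saturated. These two can be exchanged.

The first two obstructions are classical. I know of no earlier lower bound that uses the third. It cannot be omitted: for $h=1$, $\theta=1/2$ and $\mu=1/5$, the first two terms equal $5/3$, yet the coefficient is $3$.

Our second theorem describes a jump caused by the second term. For finite $h$, put
$$\varphi(y)=r+1-r\,y^{-1/(hr)},\qquad v_0=\frac{h(r+1)}{hr+1},\qquad y_0=v_0^{-hr},$$
$$\sigma(y)=\begin{cases}y\,\varphi(y_0)/y_0,&0\le y\le y_0,\\ \varphi(y),&y_0\le y\le1,\\ 1,&y\ge1.\end{cases}$$
The function $\varphi$ is concave, and its tangent at $y_0$ passes through the origin. Hence $\sigma$ is continuous, concave and nondecreasing, and $\sigma\ge\varphi$ on $(0,1]$. For $h=1$ we have $\sigma(y)=\min(1,y)$.

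**Theorem 2.** *Assume (1), let $h<\infty$, and fix an integer $r\ge3$. If $A_r\to0$, $C_r\to0$ and $B_r\to\beta\in(0,\infty)$, then*
$$N_h(n,k,m,\varepsilon)=\bigl(r+1-\sigma(y)+o(1)\bigr)\frac nm,\qquad y=\frac{(h!)^r}{\beta}\ln\frac1{1-\varepsilon}.$$

The hypotheses hold, for instance, if $h=1$, $r=3$, $m\to\infty$, $m=o(n^{1/5})$ and $k\sim\beta^{1/4}(n/m)^{3/4}$.

Our strategies consist of independent random partitions, an idea also used by Gandikota et al. and by Tan, Tan and Scarlett. The use of positive correlation to find elements whose tests are all saturated follows Aldridge (2019) and Coja-Oghlan et al. (2021).

We need three standard inequalities for a *$p$-random* set $X$, which contains each element independently with probability $p$ (see Boucheron et al., 2013; Janson et al., 2000).

- *Harris.* Two increasing functions of $X$ are nonnegatively correlated, and so are two decreasing ones.
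- *Efron–Stein.* $\operatorname{Var}W(X)\le \mathbf E\sum_{x\in X}\bigl(W(X)-W(X\setminus\{x\})\bigr)^2$.
- *Janson.* The probability that $X$ contains no member of a family $\mathcal Q$ is at most $e^{-\Lambda+\Delta}$. Here $\Lambda=\sum_{Q\in\mathcal Q}p^{|Q|}$, and $\Delta$ is the sum of $p^{|Q\cup Q'|}$ over pairs of distinct intersecting members.

The *weight* of an element is the number of tests containing it. An element $i$ of a set $Q$ is *masked in $Q$* if each of its tests contains at least $h$ elements of $Q\setminus\{i\}$. "With high probability" means with probability tending to $1$.

## 2. Proof of Theorem 1

We pass to subsequences freely. In particular, we assume that $k$ is constant or tends to infinity, and that $\rho$ is bounded or tends to infinity. The letters $c$ and $K$ denote positive constants, independent of $n$, whose values may change.

Let $r=O(\rho)$ be a positive integer, possibly depending on $n$. Write $u\ll v$ if $K^ru/v\to0$ for every constant $K$. Then $1\ll m$. This is clear if $\rho$ is bounded. If $\rho\to\infty$, then $q=n^{-o(1)}$, so $m\ge n^{\delta-o(1)}$, while $\rho=o(\log n)$.

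We shall prove
$$N_h\le(1+o(1))(1-\varepsilon)^{1/k}\,r\,\frac nm\qquad\text{if } r\ge2\text{ and } D_r\ll1,\tag{2}$$
$$N_h\ge(1-o(1))(1-\varepsilon)^{1/k}\,(r+1)\,\frac nm\qquad\text{if } D_r\gg1.\tag{3}$$

These imply the theorem, because $D_{r+x}\le q^xD_r$ for $x\ge0$. If $\rho\to\infty$, use $\lceil(1+\eta)\rho\rceil$ in (2) and $\lfloor(1-\eta)\rho\rfloor$ in (3), and let $\eta\to0$. If $\rho$ is bounded, use $\lceil\rho\rceil$ and $\lceil\rho\rceil-1$ for the first assertion, and $r+1$ and $r-1$ for the second. These values are admissible, since $(\rho-1)\log(1/q)\ge\log m\to\infty$.

*Proof of the upper estimate.* Take $H'\subseteq H_n$ with $|H'|\ge cn$, a constant $\eta>0$, and an integer $b\ge(1+\eta)|H'|/m$. In each of $r$ *layers*, put every element of $H'$ into one of $b$ cells, uniformly and independently. The $rb$ cells are the tests.

A cell of size $Z>m$ can be cut into $\lceil Z/m\rceil$ admissible tests, whose answers determine its own. The expected number of extra tests per cell is at most
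$$\frac1m\mathbf E[Z;\,Z>m]\le\mathbf P\bigl(\mathrm{Bin}(|H'|-1,1/b)\ge m\bigr)=o(1).$$
With high probability the final length is therefore at most $(1+o(1))rb$, and it suffices to analyse the uncut cells.

Call $T\subseteq H'$ *rigid* if no other $T'\subseteq H'$ with $|T'|\le|T|$ has the same result.

**Lemma 1.** *Let $r\ge2$, $A_r\ll1$ and $C_r\ll1$. Uniformly over $T\subseteq H'$ with $|T|\le k$, the probability that $T$ has no masked element and is not rigid tends to $0$.*

*Proof.* Suppose that $T$ has no masked element and that $T'$ violates rigidity. Put $U=T\setminus T'$ and $V=T'\setminus T$, so that $U\ne\emptyset$ and $|V|\le|U|$.

Call an element of $U\cup V$ *alone* in a layer if its cell contains no other element of $U\cup V$. The counts of $T$ and $T'$ in that cell differ by one, so the cell must contain at least $h$ elements of $T\setminus U$. An element of $U$ that is alone in every layer would thus be masked.

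Delete from $V$ the elements that are alone in every layer. We obtain a pair $U,V$ with $|V|\le|U|$ and $2\le d:=|U|+|V|\le2k$, such that

(i) no element of $U\cup V$ is alone in every layer;

(ii) every cell in which an element is alone contains at least $h$ elements of $T\setminus U$.

We bound the expected number of such pairs. Put $w=(2d/b)^{1/2}$ and $w_0=(k/b)^h$, with $w_0=0$ for $h=\infty$. Fix $U,V$, and prescribe the $j$ elements that are not alone in a given layer. They occupy at most $\lfloor j/2\rfloor$ cells, which has probability at most
$$2^j\left(\frac{j}{2b}\right)^{\lceil j/2\rceil}\le w^j .$$
The other $d-j$ elements occupy distinct cells. Given the positions of $U\cup V$, these cells satisfy (ii) with probability at most $w_0^{d-j}$. Summing over all prescriptions allowed by (i), we get the bound
$$\bigl((w+w_0)^r-w_0^r\bigr)^d\le\bigl(r2^{r-1}(w^r+ww_0^{r-1})\bigr)^d .$$

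The number of pairs $U,V$ of total size $d$ is at most
$$\sum_{d/2\le\ell\le d}\frac{k^\ell n^{d-\ell}}{\ell!\,(d-\ell)!}\le\left(\frac{2e\sqrt{kn}}{d}\right)^d .$$
Since $r\ge2$, $2\le d\le2k$ and $b\ge cn/m$, we have
$$\frac{\sqrt{kn}}d\,w^r\le2^{r-1}\sqrt{\frac nk\Bigl(\frac kb\Bigr)^r}\le K^r\sqrt{A_r},$$
$$\frac{\sqrt{kn}}d\,ww_0^{r-1}\le\sqrt{\frac{kn}b}\;w_0^{r-1}\le K^r\sqrt{C_r}.$$
The probability in the lemma is therefore at most $\sum_{d\ge2}\bigl(K^r(\sqrt{A_r}+\sqrt{C_r})\bigr)^d=o(1)$. ∎

The probability that $T$ has a masked element is at most $kw_0^r\le K^rB_r$. Hence, if $D_r\ll1$, some strategy of length at most $(1+o(1))rb$ makes all but a vanishing proportion of the $k$-subsets of $H'$ rigid. A rigid $k$-set is determined among all $k$-subsets of $H_n$, as one sees by intersecting a competing set with $H'$.

Take $b=\lceil(1+\eta)|H'|/m\rceil$. If $k\to\infty$, take $H'=H_n$. If $k$ is constant, take $|H'|=\lceil\lambda n\rceil$ with $(1-\varepsilon)^{1/k}<\lambda<1$, so that $\mathbf P(T\subseteq H')\to\lambda^k>1-\varepsilon$. Letting $\eta\to0$ and $\lambda\to(1-\varepsilon)^{1/k}$ proves (2).

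*Proof of the lower estimate.* Consider any strategy with tests of size at most $m$. Let $L$ be the set of elements of weight at most $r$. Counting incidences gives $Nm\ge(r+1)(n-|L|)$, so (3) follows from this statement:

(∗) *If $N\le2rn/m$, $D_r\gg1$ and $|L|/n\to\alpha>0$, then $T$ is determined with probability at most $(1-\alpha)^k+o(1)$.*

Suppose first that $A_r\ge D_r^{1/2}$, so that $A_r\gg1$. This always holds when $h=\infty$. It also holds when $k$ is constant, because $B_r\le k$ and $C_r\le kA_r$.

Outside an event of probability $(1-\alpha)^k+o(1)$, we have $\ell:=|T\cap L|\ge ck$. (For constant $k$ this just says $\ell\ge1$.) Given $T\setminus L$, the set $T\cap L$ is uniform among $\binom{|L|}\ell\ge(cn/k)^\ell$ possibilities. Its intersection sizes with the tests sum to at most $r\ell$. The number of possible results is thus at most
$$\binom{N+r\ell}{r\ell}\le\left(e+\frac{eN}{r\ell}\right)^{r\ell}\le\left(\frac Kq\right)^{r\ell}.$$
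So $T$ is determined with conditional probability at most $(K^r/A_r)^\ell=o(1)$, as required.

We may now assume that $A_r<D_r^{1/2}$, $h<\infty$ and $k\to\infty$. Put $p=(1-k^{-1/3})k/n$, and let $X_0$ be a $p$-random subset of $H_n$. With high probability $|X_0|\le k$, and we then obtain $T$ by adding uniformly chosen elements to $X_0$. Otherwise we choose $T$ afresh. By symmetry $T$ is uniform.

The next lemma does not use the hypothesis on $D_r$.

**Lemma 2.** *There is a set $G\subseteq L$ with $|G|\ge c^rn$ and the following property. Put $X=X_0\cap(L\setminus G)$, and call a test full if it contains at least $h$ elements of $X$. For each $i\in G$, any $u$ tests containing $i$ are all full with probability at least $c^rq^{hu}$.*

*Proof.* Write $|F|_L=|F\cap L|$. We have
$$\sum_{i\in L}\sum_{F\ni i}\ln\frac m{|F|_L}=\sum_{F:\,|F|_L>0}|F|_L\ln\frac m{|F|_L}\le Nm\le2rn .$$
Hence at least half of the elements $i\in L$ satisfy
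$$\prod_{F\ni i}\frac{|F|_L}m\ge c^r.\tag{4}$$
At most $2hN=o(n)$ of them lie in a test with $|F|_L\le2h$. Discard these.

Colour $L$ red and blue by fair coin tosses. Consider a remaining element $i$. By Harris's inequality, with probability at least $2^{-r-1}$ it is red and each of its tests has at least $(|F|_L-1)/2$ blue elements. Fix a colouring in which at least $c^rn$ remaining elements have this property, and let them form $G$.

Each test $F$ of an element of $G$ has $f\ge\max(h,|F|_L/3)$ elements in $L\setminus G$. It is full with probability at least
$$\binom fhp^h(1-p)^m\ge c\left(\frac{q|F|_L}m\right)^h .$$
Harris's inequality and (4) complete the proof. ∎

We divide $G$ into classes and define *ready* elements as follows.

- If $D_r=B_r$, there is a single class. An element is ready if all its tests are full.
- Otherwise $D_r=C_r$. Assign to each element one of its tests as its *home*, giving untested elements a common fictitious home. Elements with the same home form a class. An element is ready if all its tests other than its home are full.

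In both cases, only full tests can distinguish two ready elements of the same class. Let $W=W(X)$ count the ready elements whose class contains another ready element. We claim that
$$\mathbf EW\gg n/k.\tag{5}$$

In the first case, Lemma 2 gives $\mathbf EW\ge c^rB_r\,n/k-1$, and (5) follows.

In the second case, each element of $G$ is ready with probability at least $\pi=c^rq^{h(r-1)}$. Divide a class of size $g\ge2$ into two nearly equal parts, and let $Z_1,Z_2$ be their numbers of ready elements. Both have mean at least $u=g\pi/3$. If $\mathbf P(Z_2\ge1)\ge u/2$, Harris's inequality gives $\mathbf E[Z_1;Z_2\ge1]\ge u^2/2$. Otherwise
$$\mathbf E[Z_2;Z_2\ge2]=\mathbf EZ_2-\mathbf P(Z_2=1)\ge u/2 .$$
So the class contributes at least $\frac12\min(u,u^2)$ to $\mathbf EW$, however its tests overlap.

At least half of $G$ lies in classes of size at least $|G|/(2N+2)\ge c^rm$, and $c^rm\to\infty$. Therefore
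$$\frac kn\,\mathbf EW\ge c^r\min\bigl(kq^{h(r-1)},\,C_r\bigr).$$
Since $kq^{h(r-1)}\ge C_r/A_r\ge D_r^{1/2}$, this proves (5).

We next show that $W$ is concentrated. It is increasing in $X$. Deleting one element of $X$ affects at most $r$ tests, hence the readiness of at most $rm$ elements, and so decreases $W$ by at most $2rm$. Moreover, the fact that a given element is counted by $W$ is certified by at most $2hr$ elements of $X$. Thus
$$\sum_{x\in X}\bigl(W(X)-W(X\setminus\{x\})\bigr)\le2hrW,$$
and the Efron–Stein inequality gives
$$\operatorname{Var}W\le4hr^2m\,\mathbf EW.\tag{6}$$
As $m\le n/k$, (5) and (6) show that $W\ge\frac12\mathbf EW$ with high probability.

Given such an $X$, form at least $W/3$ disjoint ordered pairs of ready elements, each pair within one class. The set $X_0\cap G$ is independent of $X$, and $pW\to\infty$. With high probability, therefore, the first member of some pair belongs to $X_0$. Let $(i,j)$ be the earliest such pair. The conditional probability that $j\in T$ is at most $p+k/(n-k)=o(1)$.

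So with high probability $X\subseteq T$, $i\in T$ and $j\notin T$. Then $T$ and $(T\setminus\{i\})\cup\{j\}$ have the same result: a full test answers $h$ for both, and every other test contains both or neither of $i,j$. This proves (∗), and with it Theorem 1. ∎

## 3. Proof of Theorem 2

The hypotheses imply $k\to\infty$.

*Proof of the upper estimate.* Choose
$$(\alpha,v)=(y/y_0,\ v_0),\qquad(1,\ y^{-1/(hr)})\qquad\text{or}\qquad(1,1),$$
according as $y\le y_0$, $y_0\le y\le1$ or $y\ge1$. Then $\alpha v^{-hr}\le y$ and $\alpha(r+1-rv)=\sigma(y)$.

Apply the construction of Section 2 to a set $H'$ of $\lceil\alpha n\rceil$ elements, with $r$ layers of $b=\lceil(1+\eta)v|H'|/m\rceil$ cells. When $v>1$, these tests are deliberately smaller than allowed. If $\alpha<1$, apply it separately to $H''=H_n\setminus H'$, with $r+1$ layers of $\lceil(1+\eta)|H''|/m\rceil$ cells. With high probability the total length is at most
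$$(1+\eta+o(1))\bigl(r+1-\sigma(y)\bigr)\frac nm .$$

If both parts of $T$ are rigid, then $T$ is determined. Indeed, any other $k$-set differs from $T$ in some part in which it has no more elements than $T$. By Lemma 1, and since $B_{r+1}\to0$, only masked elements of $H'$ can cause a nonvanishing error.

Put $p'=(1+k^{-1/3})k/n$, and couple $T$ with a $p'$-random set $X_1$ so that $T\subseteq X_1$ with high probability. For fixed cells, let $P_i\le p'$ be the probability that $i\in H'$ belongs to $X_1$ and is masked in it. By Harris's inequality, none of these events occurs with probability at least
$$\prod_i(1-P_i)\ge\exp\Bigl(-\sum_iP_i/(1-p')\Bigr).$$

Let $J$ have distribution $\mathrm{Bin}(|H'|-1,p')$. Averaging over the independent layers gives
$$\mathbf E\sum_iP_i\le|H'|\,p'\,\mathbf E\left[\Bigl(\frac{J^h}{h!\,b^h}\Bigr)^r\right]\longrightarrow\frac{\alpha\beta}{(h!)^r\bigl((1+\eta)v\bigr)^{hr}}<\ln\frac1{1-\varepsilon}.$$
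By Jensen's inequality, the mean error probability stays below $\varepsilon$ by a positive constant. Some choice of cells therefore has both the stated length and error at most $\varepsilon$. Let $\eta\to0$.

*Proof of the lower estimate.* Take a strategy with error at most $\varepsilon$. We may assume that $N\le(r+1)n/m$. Since $D_{r-1}\to\infty$ and $r+1\le2(r-1)$, statement (∗) shows that only $o(n)$ elements have weight less than $r$.

Fix a large constant $R$, let $M$ be the set of elements of weight at most $R$, and write $|F|_M=|F\cap M|$. Then $|M|\ge(1-(r+1)/R)n$. For $i\in M$, put
$$s_i=\sum_{F\ni i}\frac m{|F|_M},\qquad z_i=\prod_{F\ni i}\left(\frac{|F|_M}m\right)^h .$$
We have $\sum_i s_i\le Nm$, and $s_i$ is at least the weight of $i$.

Let $I$ be the set of elements of weight $r$ with $s_i<r+1$. Every test of such an element has $|F|_M>m/2$. For $i\in I$, the inequality of the arithmetic and geometric means gives $r+1-s_i\le\varphi(z_i)\le\sigma(z_i)$. Since $\sigma$ is concave and $\sigma(0)=0$, we obtain
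$$Nm\ge(r+1)|M|-n\,\sigma(\bar z)-o(n),\qquad \bar z=\frac1n\sum_{i\in I}z_i.\tag{7}$$
It remains to prove that $\bar z\le y+o(1)$, for which we may assume $|I|\ge cn$. Let $p$ and $X_0$ be as in Section 2.

**Lemma 3.** *Let $\mathcal Q$ be a family of subsets of $M$ of one fixed size. Suppose that each $Q\in\mathcal Q$ has an element that is masked in $Q$ and shares a test with every other element of $Q$. Then*
$$\Lambda:=\sum_{Q\in\mathcal Q}p^{|Q|}\le\ln\frac1{1-\varepsilon}+o(1).$$

*Proof.* We first check that a masked element of $T\cap M$ causes an error, apart from an event of probability $o(1)$. Apply Lemma 2, and define $W$ with a single class, an element being ready if all its tests are full. Now $\mathbf EW\ge cn/k$ and $m=o(n/k)$, so (6) still gives $W\ge cn/k$ with high probability.

Given $X$, each ready element lies in $T$ with probability $o(1)$. With high probability, therefore, at least $cn/k$ ready elements lie outside $T$. Any $i\in M$ shares a test with at most $Rm=o(n/k)$ of them. If $i$ is masked in $T$, it can be exchanged for any of the others without changing the result.

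It follows that $X_0$ contains no member of $\mathcal Q$ with probability at least $1-\varepsilon-o(1)$.

Join two elements of $M$ if they share a test. This graph has degrees at most $Rm$, and every member of $\mathcal Q$ is connected in it. For a given $Q$, there are thus $O(m^u)$ members that meet $Q$ and have exactly $u$ elements outside it. Distinct members have $u\ge1$, and $pm\le q$. Hence $\Delta=O(q\Lambda)$, and Janson's inequality gives
$$1-\varepsilon-o(1)\le e^{-(1-o(1))\Lambda}. \qquad ∎$$

Put $\gamma=\max(q,1/m)^{1/2}$. Call $i\in I$ *regular* if any two of its tests have fewer than $\gamma m$ common elements in $M$.

Only $o(n)$ elements of $I$ are irregular. To see this, form sets from an irregular $i$, from $h$ further elements of $M$ common to two tests witnessing its irregularity, and from $h$ further elements of $M$ in each of its other $r-2$ tests. Since $\gamma m\to\infty$, each $i$ allows at least $c\gamma^hm^{h(r-1)}$ choices. Each set arises $O(1)$ times. If there were $cn$ irregular elements, this family would have
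$$\Lambda\ge ck\gamma^hq^{h(r-1)}=cB_r(\gamma/q)^h\to\infty,$$
contrary to Lemma 3.

For a regular $i$, choose an $h$-subset of $(F\cap M)\setminus\{i\}$ for each test $F\ni i$. There are $(1+o(1))z_im^{hr}/(h!)^r$ choices, uniformly in $i$. Reject a choice in either of two cases.

(a) A chosen element lies in two tests of $i$. By regularity, this excludes a proportion $O(\gamma)$.

(b) Two chosen elements $x,x'$, with $x$ regular, lie in a test that does not contain $i$. This excludes a proportion $O(R\gamma)$. Indeed, let $x$ be chosen from $F$. Given $x'$, there are at most $R$ tests $F'\ne F$ containing it, and each $F\cap F'$ has fewer than $\gamma m$ regular elements.

Each surviving choice, together with $i$, forms a set $Q$ of size $hr+1$ in which $i$ is masked. These sets are distinct. By (a), any other regular element of $Q$ has a test avoiding $i$. By (b), it is the only element of $Q$ in that test, so it is not masked. Thus $Q$ determines $i$, and by (a) it then determines the choice.

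For this family,
$$\Lambda=(1+o(1))\,p^{hr+1}\sum_{i\text{ regular}}\frac{z_im^{hr}}{(h!)^r}=\frac{\beta\bar z}{(h!)^r}+o(1).$$
Lemma 3 gives $\bar z\le y+o(1)$. Substitute this in (7) and let $R\to\infty$. ∎

## 4. Comments

We have used Sebő's definition of error. Both theorems remain true for the error probability of the best decoder, which is the usual convention in group testing. That error is never larger, so the upper estimates stand. In the lower estimates, the counting argument bounds the number of results, and the exchange arguments supply any fixed number of competing sets with high probability.

At jumps involving the first or third term of $\rho$, we know only that the coefficient lies between two consecutive integers. Theorem 2 shows that it need not be an integer at a jump, and that it can depend on $\varepsilon$ even when $k\to\infty$. Jumps of the first kind look the hardest. They lead to the question of how many edges an $r$-uniform hypergraph can have if $k$ random edges are usually the only perfect matching of their union.

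We have not treated bounded $m$, tests of size comparable to $n/k$ or larger, or $\varepsilon=0$. The upper estimates show that $T$ is determined, but they do not provide a fast way to compute it.
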